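# Exact Sampling, Regeneration and a Poisson Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a positive recurrent Harris chain with a one-step minorization. Blanchet and Meng (2005) showed that its stationary distribution can be sampled exactly, in almost surely finite time, provided that: 1) the chain can be simulated, 2) its regeneration epochs can be identified, and 3) the tail of the regeneration time has a known summable bound with known sum. Their proof rests on the existence of Bernoulli factories. We give a short self-contained proof under the same hypotheses. The factory is replaced by a single threshold test on a Poisson number of cycles, which is justified by one elementary identity.

## 1 Introduction

Let $X=(X_n:n\ge 0)$ be a positive recurrent Harris chain on a Polish space, with transition kernel $P$ and stationary distribution $\pi$. We assume that there is a set $C$ with two properties:

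1. From every starting point, $X$ reaches $C$ with probability one.

2. For some $\lambda>0$ and some probability measure $v$, we have $P(x,\cdot)\ge\lambda v(\cdot)$ whenever $x\in C$.

Such a chain splits into iid cycles. We write $\tau$ for the length of a cycle, and $\mathrm{Poi}(a)$ for a Poisson random variable with mean $a$.

Asmussen, Glynn and Thorisson (1992) reduced exact sampling from $\pi$ to drawing an integer $T$ with $\mathbb P(T=k)$ proportional to $\mathbb P(\tau>k)$; see also Hobert and Robert (2004). Blanchet and Meng (2005, Theorem 1) showed that this can be done by acceptance/rejection when $\mathbb P(\tau>k)$ has a known summable bound. The difficulty lies in the acceptance step. Each simulated cycle gives a coin with unknown success probability $p=\mathbb P(\tau>k)$, and one needs a coin with success probability $ap$, where $a$ is known but arbitrarily large. A procedure that produces such a coin is called a linear Bernoulli factory. For its existence, Blanchet and Meng appeal to Keane and O'Brien (1994) and Nacu and Peres (2005).

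There are two established ways to carry out this step. The first, used in the two papers just cited, builds a consistent sequence of polynomial approximations. Łatuszyński et al. (2011) recast it in terms of reverse-time martingales, and Flegal and Herbei (2012) applied their method to a smoothed target function to implement the Blanchet–Meng sampler. The second, which gives the simplest earlier proof known to us, is due to Huber (2016, 2017); Paes Leme and Niazadeh (2026, Appendix A) give a recent self-contained version. It runs a random walk on the exponent $i$ of $(ap)^i$. At each of an infinite sequence of levels, the walk is either killed or continued with a larger $a$. One must choose the levels and the increases compatibly, verify that the moves form a bounded martingale, prove termination, and apply optional stopping.

Our proof uses instead the identity

$$\sum_{n=1}^{\infty}\frac{1}{n^2}\,\mathbb P\big(\mathrm{Poi}(nx)\ge n\big)=x,\qquad 0\le x\le 1. \tag{1}$$

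Draw $n$ with probability proportional to $1/n^2$, flip the $p$-coin $\mathrm{Poi}(na)$ times, and accept if there are at least $n$ successes. If $ap\le1$, then (1) says that the acceptance probability is a universal constant times $ap$, which is all that a rejection sampler requires. This simplifies the argument in three ways.

i) The number of flips is drawn in advance, so the test needs no termination proof.

ii) There are no approximating polynomials, martingales, recursive stages or tuning parameters.

iii) No result on Bernoulli factories is quoted. The proof of (1) consists of the law of large numbers, a cyclic rotation and one integration.

The ingredients are classical. Identity (1) is an integrated form of the fact that the distribution of Borel (1942) has total mass one, and the rotation argument is the cycle lemma of Dvoretzky and Motzkin (1947). Poisson thinning of coin flips is used by Huber (2017). Other factories that draw the number of flips in advance appear in Keane and O'Brien (1994) and Koskela et al. (2025). Closest in spirit is Vence-Nogueira (2026, Lemma 27), who builds a factory for $ap/(1-2p)$, for sufficiently small $p$, from a Lagrange expansion in powers of $p(1-p)^{m-1}$. That expansion is a binomial relative of Borel's series. Our contribution is the use of (1) as an acceptance test, which we have not seen elsewhere.

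Section 2 contains the algorithm and the complete proof. Section 3 deduces the version in which a moment bound is given in place of a tail bound.

## 2 A Regeneration Algorithm with a Threshold Test

We use the splitting construction of Nummelin (1978). For $x\in C$ write $P(x,\cdot)=\lambda v(\cdot)+(1-\lambda)Q(x,\cdot)$. If $X_n\in C$, let $I_n$ be a Bernoulli($\lambda$) variable, and draw $X_{n+1}$ from $v$ if $I_n=1$ and from $Q(X_n,\cdot)$ otherwise. If $X_n\notin C$, set $I_n=0$ and draw $X_{n+1}$ from $P(X_n,\cdot)$.

The regeneration epochs are the times $n$ with $I_{n-1}=1$. By conditions 1 and 2 there are infinitely many of them. Once the segment before the first epoch is discarded, they cut the path into iid finite cycles. Each cycle is distributed as $(X_0,\dots,X_{\tau-1})$, where $X_0\sim v$ and $\tau=\min\{n\ge1:I_{n-1}=1\}$. Probabilities involving $X$ and $\tau$ refer to this initial law.

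As in Blanchet and Meng (2005), we assume that we know a function $g\ge0$ and constants $c_1,c_2$ such that

$$\mathbb P(\tau>k)\le c_1g(k)\quad\text{for } k\ge0,\qquad \sum_{k=0}^\infty g(k)=c_2<\infty. \tag{2}$$

In particular, $1\le\mathbb E\tau\le c_1c_2$. The usual cycle formula states that

$$\pi(A)=\frac{1}{\mathbb E\tau}\sum_{k=0}^\infty\mathbb P(X_k\in A,\ \tau>k). \tag{3}$$

To verify it, call the sum $\mu(A)$. The event $\{\tau>k\}$ is determined by $I_0,\dots,I_{k-1}$, so

$$\mu P(A)=\sum_{k=0}^\infty\mathbb P(X_{k+1}\in A,\ \tau>k)=\mathbb E\sum_{k=1}^{\tau}1(X_k\in A)=\mu(A).$$

The last equality holds because $X_\tau$ and $X_0$ both have law $v$. Since $\mu$ has mass $\mathbb E\tau$ and the stationary distribution of a positive recurrent Harris chain is unique, (3) follows.

Formula (3) leads to the sampler of Asmussen et al. (1992), which is Algorithm 1 of Blanchet and Meng (2005).

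**Algorithm 1**

STEP 1 Draw $T$ from the equilibrium distribution

$$\mathbb P(T=k)=\mathbb P(\tau>k)/\mathbb E\tau,\qquad k\ge0. \tag{4}$$

STEP 2 Simulate new cycles until one has length greater than $T$. Return the state at position $T$ in that cycle, counting from $0$.

We implement STEP 1 as follows. Put $\zeta=\sum_{n\ge1}n^{-2}$.

**Algorithm 2 (Equilibrium Distribution)**

STEP 1 Draw independent $T_0\ge0$ and $N\ge1$ with $\mathbb P(T_0=k)=g(k)/c_2$ and $\mathbb P(N=n)=1/(\zeta n^2)$.

STEP 2 Draw $M$ from the Poisson distribution with mean $N/(c_1g(T_0))$, and simulate $M$ new cycles.

STEP 3 If at least $N$ of these cycles have length greater than $T_0$, return $T=T_0$. Otherwise start again from STEP 1.

The variables $T_0$, $N$ and $M$ have explicit discrete distributions, so each can be drawn by inversion from a uniform random variable.

**Lemma 1** *Identity (1) holds for every $x\in[0,1]$.*

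**Proof.** Fix $0<u<1$. Let $S$ be a random walk started at $0$ whose steps are iid copies of $\mathrm{Poi}(u)-1$, and let $H=\min\{n:S_n<0\}$. The steps have negative mean, so $H<\infty$ almost surely by the law of large numbers. They are at least $-1$, so $S_H=-1$.

Suppose that $S_n=-1$. For $1\le j\le n$, rotate the first $n$ steps cyclically so that step $j$ comes last. The first $n-1$ partial sums of the rotated sequence are

$$S_i-S_j\quad(j<i\le n)\qquad\text{and}\qquad S_i-S_j-1\quad(1\le i<j).$$

These are all non-negative if and only if $j$ is the first index at which $S_1,\dots,S_n$ attains its minimum. Thus exactly one of the $n$ rotations has $H=n$. Rotations preserve both $S_n$ and the joint law of the steps, so $\mathbb P(S_n=-1)=n\,\mathbb P(H=n)$.

Since $\frac{d}{da}\mathbb P(\mathrm{Poi}(a)\ge n)=\mathbb P(\mathrm{Poi}(a)=n-1)$, we obtain

$$\frac{d}{du}\,\frac{\mathbb P(\mathrm{Poi}(nu)\ge n)}{n^2}=\frac{\mathbb P(\mathrm{Poi}(nu)=n-1)}{n}=\frac{\mathbb P(S_n=-1)}{n}=\mathbb P(H=n).$$

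For every $u\in(0,1)$, these derivatives are non-negative and sum to $1$ over $n\ge1$. Integrating term by term over $0<u<x$ gives (1). ■

We can now prove Theorem 1 of Blanchet and Meng (2005).

**Theorem 2** *Assume conditions 1 and 2. If $X$ can be simulated, its regeneration epochs can be identified, and a bound (2) is known, then Algorithm 1, with $T$ drawn by Algorithm 2, stops almost surely and its output has distribution $\pi$.*

**Proof.** Consider one round of Algorithm 2. For $g(k)>0$ put $x_k=\mathbb P(\tau>k)/(c_1g(k))$, which lies in $[0,1]$ by (2). Given $T_0=k$ and $N=n$, Poisson thinning shows that the number of cycles longer than $k$ is $\mathrm{Poi}(nx_k)$. By Lemma 1,

$$\mathbb P(T_0=k,\ \text{accept})=\frac{g(k)}{c_2}\sum_{n=1}^\infty\frac{\mathbb P(\mathrm{Poi}(nx_k)\ge n)}{\zeta n^2}=\frac{\mathbb P(\tau>k)}{\zeta c_1c_2}.$$

If $g(k)=0$, the first and last expressions both vanish. The rounds are iid, each uses finitely many cycles, and each accepts with probability $\mathbb E\tau/(\zeta c_1c_2)>0$. Hence Algorithm 2 stops almost surely, and $T$ has distribution (4).

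Given $T=k$, we have $\mathbb P(\tau>k)>0$. So STEP 2 of Algorithm 1 stops after a geometric number of cycles and returns a state with law $\mathbb P(X_k\in\cdot\mid\tau>k)$. Averaging over (4) gives the right side of (3), which is $\pi$. ■

**Remark (running time).** Like the original theorem, Theorem 2 asserts only almost sure termination. Algorithm 2 takes at most $\zeta c_1c_2$ rounds on average. However, $\mathbb EN=\infty$, so the number of cycles in a round has infinite mean, whereas a single call to Huber's factory has finite mean cost. When $\tau$ is unbounded, Algorithm 1 has infinite mean cost however $T$ is drawn (Blanchet and Meng (2005), Proposition 2). Indeed, its STEP 2 then uses $\sum_k\mathbb P(T=k)/\mathbb P(\tau>k)=\infty$ cycles on average.

**Remark (the constant $\zeta$).** Algorithm 2 is an implementation of the rejection scheme of Blanchet and Meng (their Algorithm ED), applied to the bound (2) with $\zeta c_1$ in place of $c_1$. The earlier factories also need some room in this constant, since they require $ap\le1-\varepsilon$ for a known $\varepsilon>0$; see Flegal and Herbei (2012, Section 4). Theorem 2 allows equality in (2).

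## 3 Moment Conditions

The abstract of Blanchet and Meng (2005) states their result in terms of a bound on a moment of $\tau$ of order greater than one. That form follows from Theorem 2.

**Corollary 3** *Assume conditions 1 and 2, and suppose that $X$ can be simulated and its regeneration epochs identified. If $\mathbb E\tau^\gamma\le B$ for known $\gamma>1$ and $B<\infty$, then $\pi$ can be sampled exactly in almost surely finite time.*

**Proof.** Take $g(k)=(k+1)^{1-\gamma}-(k+2)^{1-\gamma}$, whose sum is $c_2=1$. By the mean value theorem,

$$g(k)\ge(\gamma-1)(k+2)^{-\gamma}\ge(\gamma-1)2^{-\gamma}(k+1)^{-\gamma}.$$

Markov's inequality gives $\mathbb P(\tau>k)\le B(k+1)^{-\gamma}$. Thus (2) holds with $c_1=2^\gamma B/(\gamma-1)$, and Theorem 2 applies. ■

Neither result assumes geometric ergodicity. Drift conditions are one way to find $B$ or $g$ for a particular chain; see Section 3 of Blanchet and Meng (2005) and Section 2.3 of Flegal and Herbei (2012).

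## References

[1] Asmussen, S., Glynn, P. and Thorisson, H. (1992) Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2**, 130–157.

[2] Blanchet, J. and Meng, X. (2005) Exact sampling, regeneration and minorization conditions. Preprint.

[3] Borel, É. (1942) Sur l'emploi du théorème de Bernoulli pour faciliter le calcul d'une infinité de coefficients. Application au problème de l'attente à un guichet. *C. R. Acad. Sci. Paris* **214**, 452–456.

[4] Dvoretzky, A. and Motzkin, T. (1947) A problem of arrangements. *Duke Math. J.* **14**, 305–313.

[5] Flegal, J. and Herbei, R. (2012) Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.* **6**, 10–37.

[6] Hobert, J. and Robert, C. (2004) A mixture representation of π with applications in Markov chain Monte Carlo and perfect sampling. *Ann. Appl. Probab.* **14**, 1295–1305.

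[7] Huber, M. (2016) Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25**, 577–591.

[8] Huber, M. (2017) Optimal linear Bernoulli factories for small mean problems. *Methodol. Comput. Appl. Probab.* **19**, 631–645.

[9] Keane, M. and O'Brien, G. (1994) A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213–219.

[10] Koskela, J., Karvonen, T., Łatuszyński, K. and Spanò, D. (2025) A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.

[11] Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. (2011) Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38**, 441–452.

[12] Nacu, Ş. and Peres, Y. (2005) Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93–115.

[13] Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

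[14] Paes Leme, R. and Niazadeh, R. (2026) Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.

[15] Vence-Nogueira, R. (2026) The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
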